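\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\erf}{\mathrm{erf}}

\title{Invisible Changes to the Prior Make Wide Mean-Field\\ Bayesian Neural Networks Fit the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent Gaussian weights and an odd activation, the mean-field variational predictive mean of a Bayesian neural network tends to zero as the width $K$ grows. We ask how far this result extends to other priors. We prove it, at every depth, for symmetric log-concave priors whose steepness is $o(\sqrt K)$, and we show that both the steepness bound and log-concavity are needed. At steepness of order $\sqrt K$ there is a log-concave prior, exponentially close to the Gaussian in total variation, under which the variational posterior fits the data. If instead the weights entering a unit lie in a spherical shell, there is a phase transition in the thickness of the shell. Below the critical thickness, a network with one hidden layer learns with exactly one unit, and a network with two hidden layers can fit arbitrary labels. None of these examples changes the limit of the exact posterior.
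\end{abstract}

\section{Introduction}

The exact posterior of a wide Bayesian neural network (BNN) depends little on the fine details of the weight prior. Many priors give the same Gaussian process in the limit of infinite width, the \emph{NNGP} \citep{neal}, and the posterior predictive then converges to the posterior of that process \citep{hron}.

Mean-field variational inference (MFVI) behaves differently. For one hidden layer of erf units, \citet{coker21} proved that its predictive mean converges to zero on every dataset. \citet{coker22} extended this to odd Lipschitz activations, to any depth, and to the whole predictive distribution. They also showed by example that oddness is needed. Both papers assume independent Gaussian weights, and both proofs start from the fact that such a prior belongs to the variational family. Other priors are in common use \citep{fortuin}. Is the collapse of MFVI as insensitive to the prior as the Gaussian process limit is?

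We show that it is not, and we locate two places where it stops. The collapse holds for symmetric log-concave priors, including priors with dependent weights, up to a steepness of order $\sqrt K$. At that order it fails, even for a prior that cannot be statistically distinguished from the Gaussian. It also fails for a simple prior that is not log-concave, a thickened sphere, exactly when the thickness is below a critical value. The examples keep the erf activation, the symmetries of the prior, the NNGP limit, the variational family and the untempered objective. To our knowledge they are the first counterexamples that keep all of these.

\section{Background}

\paragraph{Bayesian neural networks.}
Let $\psi=\erf$. A network with $L$ hidden layers of width $K$ computes
\begin{equation}
f(x)=\frac1{\sqrt K}\sum_{k=1}^K a_k\,\psi(w_k\cdot u(x)),\qquad x\in\R^D .
\end{equation}
If $L=1$, then $u(x)=(x,1)$, so $w_k$ includes a bias. If $L\ge2$, the pre-activations are $z_1=W_1x+b_1$ and $z_l=K^{-1/2}W_l\psi(z_{l-1})+b_l$. In that case $u(x)=(K^{-1/2}\psi(z_{L-1}),1)$, and $w_k$ is the $k$th row of $(W_L,b_L)$. There is no output bias. We observe $\{(x_n,y_n)\}_{n=1}^N$ and use a Gaussian likelihood with noise variance $\tau^2$.

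The \emph{Gaussian prior} makes all parameters independent $\Nor(0,1)$ variables, and ``the NNGP'' is its limit. We write $g(x)=\E\,\psi(w\cdot(x,1))^2$ for $w\sim\Nor(0,I)$.

\paragraph{Variational inference.}
MFVI maximizes the evidence lower bound (ELBO) over the distributions $q=\prod_i\Nor(\mu_i,\sigma_i^2)$. Equivalently, it minimizes
\begin{equation}
\mathrm{Loss}(q)=\Err(q)+\KL(q\|p),\qquad
\Err(q)=\frac1{2\tau^2}\sum_{n=1}^N\E_q\big(y_n-f(x_n)\big)^2 .
\end{equation}
Throughout, $\hat q$ is any global minimizer with finite loss, and $\bar f_K(x)=\E_{\hat q}f(x)$. Our priors are products over \emph{blocks} of parameters, so the KL term is a sum over blocks. For a block with prior $p$, the \emph{excess divergence} is
\[
\Delta(q)=\KL(q\|p)-\min_{q'}\KL(q'\|p),
\]
where $q'$ ranges over mean-field Gaussians. For the Gaussian prior, $\Delta(q)\ge|\mu|^2/2$. This inequality drives the known proofs of collapse.

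\paragraph{Log-concave priors.}
Consider a density $p\propto e^{-V}$ on $\R^n$, with $V$ finite and $\min V=0$. We call it \emph{admissible} if
\begin{enumerate}
\item[(a)] $V$ is convex;
\item[(b)] $V$ is invariant under changing the sign of any coordinate, and under some transitive group of permutations of the coordinates;
\item[(c)] each coordinate has variance at most $2$ (any fixed bound would do).
\end{enumerate}
We say that $p$ has \emph{steepness} at most $T\ge1$ if
\begin{equation}\label{eq:steep}
1+V(\theta+te_i)\le e^{T^2+T|t|}\,\big(1+V(\theta)\big)\qquad\text{for all }\theta,\ t,\ i,
\end{equation}
where $e_i$ is the $i$th coordinate vector. This is a weak restriction. If the gradient or the Hessian of $V$ is bounded by $\Lambda\ge1$, then $1+V$ or $\sqrt{1+V}$ is Lipschitz, and one can take $T=2+\sqrt{\log\Lambda}$. Gaussian, Laplace and group-lasso priors of unit variance are thus admissible with steepness $O(\sqrt{\log K})$.

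\section{Main results}

We first extend the collapse. The two constructions that follow show where the extension ends.

\begin{theorem}\label{th:collapse}
For every dataset and noise variance there are $\kappa_0>0$ and $K_0$ such that the following holds for all $K\ge K_0$ and every depth. Let the prior on $(a,w_1,\dots,w_K)$ be a product, over any partition into blocks, of admissible densities of steepness at most $\kappa_0\sqrt K$. Let any lower layers have an arbitrary prior, independent of these blocks. Then $\E_{\hat q}a_k=0$ and $\E_{\hat q}w_k=0$ for all $k$. In particular, $\bar f_K\equiv0$.
\end{theorem}

So admissible priors of steepness $o(\sqrt K)$ ignore the labels of every dataset, and they do so exactly at finite width. The proof uses only that $\psi$ is odd and that $\psi,\psi',\psi''$ are bounded, so it also covers tanh.

The rate $o(\sqrt K)$ cannot be improved. Fix $\kappa>0$ and $0<\gamma\le1/4$, and put $T=\kappa\sqrt K$. Define the \emph{clipped prior} on $\R^n$ by
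\begin{equation}\label{eq:clipped}
V(\theta)=\frac12\Big(|\theta|^2-\frac n2\Big)_+
+e^{-\gamma T^2/2}\sum_{i=1}^n\big(\cosh(T\theta_i)-1\big).
\end{equation}
This is the Gaussian density with a flattened top and with soft walls at $|\theta_i|=\gamma T/2$. Both changes take place where the Gaussian has exponentially small mass.

\begin{theorem}\label{th:clipped}
Give the clipped prior to $a$ and to each of $W_2,\dots,W_L$, and the Gaussian prior to all other parameters.
\begin{enumerate}
\item[(i)] For large $K$, the clipped prior is admissible with steepness at most $\kappa\sqrt K$. The prior and, for every dataset, the exact posterior are within total variation distance $O(e^{-cK})$ of those under the Gaussian prior, for some $c>0$.
\end{enumerate}
Suppose that $|x_n|\le\rho$ and $y_n=f^*(x_n)$, where $f^*$ is a fixed finite erf network with $L$ hidden layers and no output bias. Put $\varepsilon=(\tau^2/N)\log(2+N/\tau^2)$. There are $C_1=C_1(f^*,\rho)$ and $C_2=C_2(f^*,\rho,\kappa,\gamma)$ such that:
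\begin{enumerate}
\item[(ii)] $\displaystyle\limsup_{K\to\infty}\frac1N\sum_n\E_{\hat q}\big(y_n-f(x_n)\big)^2\le C_1\gamma+C_2\varepsilon$.
\item[(iii)] If $L=1$, then $\displaystyle\limsup_{K\to\infty}\frac1N\sum_n\big(y_n-\bar f_K(x_n)\big)^2\le C_2\varepsilon$. If moreover $\tau$ is fixed and the inputs are drawn independently from a law $P$ on the ball of radius $\rho$, then
\[
\E\Big[\limsup_{K\to\infty}\int(\bar f_K-f^*)^2\,dP\Big]=O\big(N^{-1/2}\log^2N\big).
\]
\end{enumerate}
\end{theorem}

Given $\kappa>0$, choose $\gamma$ small and then $\tau$ small. Part (ii) then gives, at every depth, a dataset that is not ignored at steepness $\kappa\sqrt K$. For $L=1$, any labels on distinct inputs are realized by some $f^*$ (Lemma~\ref{lem:span}), so part (iii) shows that the predictive mean interpolates them as $\tau\to0$.

The reason is that a Gaussian $q$ has tails that reach the walls, even though the prior almost never does. The walls therefore cap the variational variances at about $\gamma$. With such small variances, $q$ lies under the flat top of the prior, where the means meet almost no resistance. A mean of order $\sqrt K$, which costs order $K$ under the Gaussian prior, now costs $O(1)$.

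Our second construction has a polynomial potential but is not log-concave. For $\delta>0$, define the \emph{spherical prior} of thickness $\delta$ on $\R^K$ by
\begin{equation}\label{eq:sphere}
p_\delta(\theta)\propto\exp\Big(-\frac{(|\theta|^2-K)^2}{8\delta^2}\Big).
\end{equation}
For large $K$ it satisfies (b) and (c), and its steepness is $O(\sqrt{\log K})$.

\begin{theorem}\label{th:sphere}
Let $L\in\{1,2\}$. Give the prior $p_\delta$ to $a$ if $L=1$, and independently to each row of $W_2$ if $L=2$. Give the Gaussian prior to all other parameters. For every $\delta$, the finite-dimensional distributions of the prior predictive and of the exact posterior predictive converge to those of the NNGP prior and posterior. Under MFVI:
\begin{enumerate}
\item[(i)] If $\delta\ge1$, then $\bar f_K(x)\to0$ for every dataset and every $x$.
\item[(ii)] Let $\delta<1$ and $L=1$. Every subsequence of widths has a further subsequence along which the mean and the finite-dimensional distributions of $f$ under $\hat q$ converge to those of
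\[
\sqrt{1-\delta}\;\psi(w\cdot u(x))+\sqrt\delta\;G(x).
\]
Here $G$ is a draw from the NNGP prior, $w\sim\nu$ is independent of $G$, and the mean-field Gaussian $\nu$ minimizes the one-unit objective
\[
\mathcal J(\nu)=\KL\big(\nu\|\Nor(0,I)\big)+\frac1{2\tau^2}\sum_n\E_\nu\Big(y_n-\sqrt{1-\delta}\,\psi(w\cdot u(x_n))\Big)^2 .
\]
If some $v$ satisfies $y_n\,v\cdot u(x_n)>0$ for all $n$, then the limiting mean is not identically zero, whatever the noise variance.
\item[(iii)] Let $\delta<1$ and $L=2$, and define
\[
\Psi(v,x)=\psi\bigg(\sqrt{\frac{1-\delta}{3+2\delta g(x)}}\;\psi\big(v\cdot(x,1)\big)\bigg).
\]
Suppose that $|x_n|\le\rho$, $\tau^2\le N$, and $y_n=f^*(x_n)$ with $f^*=\sum_{j=1}^Jc_j\Psi(v_j,\cdot)$. Then
\[
\limsup_{K\to\infty}\frac1N\sum_n\big(y_n-\bar f_K(x_n)\big)^2\le C(f^*,\rho,\delta)\,\frac{\tau}{\sqrt N}.
\]
Any labels on distinct inputs are realized by such an $f^*$.
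\end{enumerate}
\end{theorem}

To see where the transition comes from, give every coordinate variance $s$. The squared norm then has variance $2Ks^2$, for which the prior charges $Ks^2/(4\delta^2)$. Balancing this against the entropy $\frac K2\log s$ gives $s=\delta$. If $\delta<1$, the variances supply only $\delta K$ of the required squared norm, and the means must supply the rest. Each large mean costs about $\frac12\log K$, so the whole remainder goes to a single weight.

That weight is paid for whether or not there are data, and the likelihood is free to use it. With one hidden layer, it gives one unit an output weight of order one. With two hidden layers, every second-layer unit has such a weight and can attach it to any first-layer unit at no cost. A feature learned once can then be copied to a positive fraction of the second layer, where the output weights can use it as in a random features model.

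The complete proofs are in the supplementary material. They share three steps, the first of which adapts the comparison argument of \citet{coker21}.
\begin{itemize}
\item \textbf{Step 1: compare with a trial distribution.} The prior is no longer in the variational family, so we build a substitute. This bounds the excess divergence of $\hat q$ uniformly in $K$.
\item \textbf{Step 2: find what bounded excess allows.} Under a log-concave prior, a mean $\mu$ meets a restoring force of order at least $\min(|\mu|,1/T)$, up to a logarithmic term. Under the clipped prior the force is no larger than order $1/T$. Under a thin spherical prior exactly one mean is large.
\item \textbf{Step 3: bring in the data.} The likelihood pulls on an output weight with a force of order $K^{-1/2}$. This loses to the restoring force if $T\ll\sqrt K$. In the two constructions, a finite network can be embedded at bounded cost.
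\end{itemize}

\section{Examples}

We report no simulations, but the theorems determine the outcome on a two-point dataset like that of \citet{coker21}. Take $(x,y)=\pm(1,\frac12)$, let $K\to\infty$, and then let $\tau\to0$. The exact posterior mean at $x=1$ tends to $\frac12$ under every prior below. The variational mean behaves as follows.

\begin{center}
\begin{tabular}{llc}
\toprule
Prior & Hidden layers & Limit of $\bar f_K(1)$\\
\midrule
Gaussian, or Laplace on the output weights & any & $0$\\
Clipped & $1$ & $1/2$\\
Spherical, $\delta\ge1$ & $1$ or $2$ & $0$\\
Spherical, $\delta<1$ & $1$ & $\min(1/2,\sqrt{1-\delta})$\\
Spherical, $\delta<1$ & $2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}

For the fourth row, note that the surviving unit takes values in $(-\sqrt{1-\delta},\sqrt{1-\delta})$. Each of the two squared errors in $\mathcal J$ is therefore at least $(\frac12-\sqrt{1-\delta})_+^2$. A unit with zero bias approaches both bounds at once, so the minimizers do too as $\tau\to0$.

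\section{Discussion}

The closest result to Theorem~\ref{th:collapse} is that of \citet{coker22}, who bound the predictive mean by $O(K^{-1/2})$ under the Gaussian prior. They allow unbounded activations and other likelihoods, which we do not. \citet{zhang} prove that the means vanish exactly at finite width for linear networks with one hidden layer and Gaussian priors. Similar thresholding occurs in variational matrix factorization \citep{nakajima}. The convexity of the Gaussian variational objective for log-concave targets, used in Lemma~\ref{lem:approx}, is known \citep{challis}.

Known ways around the collapse change the problem more visibly. \citet{coker21} point to freezing the input layer, while \citet{huix} and \citet{zhang} reduce the weight of the KL term as the width grows. \citet{zhang} also find a single active unit, an exact form of the over-pruning described by \citet{trippe}. Theirs comes from the linearity of the network and disappears at large width without tempering. Ours comes from the prior and survives under the ordinary ELBO.

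That variational approximations can break a symmetry of their target was stressed by \citet{mackay}. The transfer of excess mass to one coordinate is known in statistical physics as condensation \citep{evans,chatterjee}. In those models the measure itself condenses. Here neither the prior nor the exact posterior has a large coordinate, and only the approximation does.

Our examples show that a collapse theorem cannot rest only on symmetry, log-concavity and the function-space limit of the prior. They do not make MFVI an accurate approximation of the posterior, since a floor of predictive variance remains however small the noise is. They also concern global optima, and we do not show that gradient methods find them. We have not treated spherical priors beyond two hidden layers.

\begin{thebibliography}{99}
\bibitem[Bartlett and Mendelson(2002)]{bartlett} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.
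\bibitem[Challis and Barber(2013)]{challis} E.~Challis and D.~Barber. Gaussian Kullback--Leibler approximate inference. \emph{JMLR}, 14:2239--2286, 2013.
\bibitem[Chatterjee(2017)]{chatterjee} S.~Chatterjee. A note about the uniform distribution on the intersection of a simplex and a sphere. \emph{J. Topol. Anal.}, 9:717--738, 2017.
\bibitem[Coker et~al.(2021)]{coker21} B.~Coker, W.~Pan, and F.~Doshi-Velez. Wide mean-field variational Bayesian neural networks ignore the data. arXiv:2106.07052, 2021.
\bibitem[Coker et~al.(2022)]{coker22} B.~Coker, W.~P. Bruinsma, D.~R. Burt, W.~Pan, and F.~Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. \emph{AISTATS}, 2022. arXiv:2202.11670.
\bibitem[Evans et~al.(2006)]{evans} M.~R. Evans, S.~N. Majumdar, and R.~K.~P. Zia. Canonical analysis of condensation in factorised steady states. \emph{J. Stat. Phys.}, 123:357--390, 2006.
\bibitem[Fortuin et~al.(2022)]{fortuin} V.~Fortuin et~al. Bayesian neural network priors revisited. \emph{ICLR}, 2022.
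\bibitem[Hron et~al.(2020)]{hron} J.~Hron, Y.~Bahri, R.~Novak, J.~Pennington, and J.~Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541, 2020.
\bibitem[Huix et~al.(2022)]{huix} T.~Huix, S.~Majewski, A.~Durmus, E.~Moulines, and A.~Korba. Variational inference of overparameterized Bayesian neural networks: a theoretical and empirical study. arXiv:2207.03859, 2022.
\bibitem[MacKay(2001)]{mackay} D.~J.~C. MacKay. Local minima, symmetry-breaking, and model pruning in variational free energy minimization. Technical note, 2001.
\bibitem[Nakajima and Sugiyama(2011)]{nakajima} S.~Nakajima and M.~Sugiyama. Theoretical analysis of Bayesian matrix factorization. \emph{JMLR}, 12:2583--2648, 2011.
\bibitem[Neal(1996)]{neal} R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem[Trippe and Turner(2018)]{trippe} B.~Trippe and R.~Turner. Overpruning in variational Bayesian neural networks. arXiv:1801.06230, 2018.
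\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zhang and Randrianarisoa(2026)]{zhang} I.~Zhang and T.~Randrianarisoa. The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132, 2026.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary material}
\section{Proofs}

We write $Z$ for a standard normal variable or vector, $\phi$ for the standard normal density, and $\lambda(t)=t-1-\log t\ge0$. Under a mean-field $q$, the weight $a_k$ has mean $\alpha_k$ and variance $s_k$, and $w_k$ has law $\nu_k$ and mean $m_k$. Constants $C,c>0$ may change from line to line and never depend on $K$.

We use three elementary facts.
\begin{itemize}
\item[(F1)] If $\sum_{i=1}^n\lambda(t_i)\le A$, then $c\le t_i\le C$ and $\sum_i|t_i-1|\le C\sqrt n$, where $c,C$ depend only on $A$. This holds because the sublevel sets of $\lambda$ are compact in $(0,\infty)$, and $\lambda(t)\ge c(t-1)^2$ on them.
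\item[(F2)] $\Var_qf(x)\ge K^{-1}\sum_ks_k\,\E_q\psi(w_k\cdot u(x))^2$. To see this, condition on all parameters other than $a$.
\item[(F3)] If $H$ is odd and $\Lambda$-Lipschitz, then $|\E H(m+\sigma Z)|\le\Lambda|m|$, because $\E H(\sigma Z)=0$.
\end{itemize}
For fixed $K$, the clipped and spherical densities are bounded by a multiple of the standard Gaussian density. Their KL terms are therefore continuous with compact sublevel sets, so all minimizers used in Theorems~\ref{th:clipped} and~\ref{th:sphere} exist.

\subsection{Lemmas}

\begin{lemma}\label{lem:approx}
Let $p$ be an admissible density on $\R^n$ of finite steepness. There is a $\sigma_0$ with $\sigma_0^2\le8e^5$ such that $q_0=\Nor(0,\sigma_0^2I)$ minimizes $\KL(\cdot\|p)$ among mean-field Gaussians. Moreover $\E_{q_0}V\le n$, and
\[
\Delta(q)\ge\sum_i\lambda(\sigma_i/\sigma_0)\qquad\text{for every mean-field Gaussian } q .
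\]
\end{lemma}
\begin{proof}
Let $U(\mu,\sigma)=\E V(\mu+\sigma\circ Z)$, where $\circ$ is the coordinatewise product. By \eqref{eq:steep}, $V$ grows at most exponentially, so $U$ is finite, and it is smooth for $\sigma>0$. It is jointly convex, and $\KL(q\|p)=U-\sum_i\log\sigma_i+\text{const}$.

A convex $V$ with $e^{-V}$ integrable grows at least linearly. Hence $t\mapsto U(0,t\mathbf 1)-n\log t$ has a minimizer $\sigma_0>0$. By (b), at $(0,\sigma_0\mathbf 1)$ we have $\partial_{\mu_i}U=0$ and $\partial_{\sigma_i}U=1/\sigma_0$ for every $i$. Convexity gives
\[
U(\mu,\sigma)\ge\E_{q_0}V+\sum_i(\sigma_i/\sigma_0-1).
\]
This proves that $q_0$ is optimal and gives the bound on $\Delta$. By (a) and (b), $V(0)=0$. Taking $\mu=0$ and $\sigma\to0$ therefore gives $\E_{q_0}V\le n$.

By Markov's inequality, the set $S=\{V\le2n\}$ has $q_0(S)\ge1/2$. Its volume is thus at least $\frac12(2\pi\sigma_0^2)^{n/2}$. The entropy of $p$ is at least $-\log p(0)$, and by (c) it is at most $\frac n2\log(4\pi e)$. Therefore
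\[
1\ge p(0)\,e^{-2n}\,\mathrm{vol}(S)\ge\tfrac12\big(\sigma_0^2/(2e^5)\big)^{n/2},
\]
which gives $\sigma_0^2\le8e^5$.
\end{proof}

\begin{lemma}\label{lem:force}
Let $H\ge0$ be even and convex on $\R$, and let $U(\mu,\sigma)=\E H(\mu+\sigma Z)$. Fix $(\mu,\sigma)$ and $\Theta\ge1$ such that $H(\mu+\sigma z)\le e^{\Theta^2+\Theta|z|}$ for all $z$. Then $\partial_\mu U$ is a nonnegative multiple of $\mu$. If also $\sigma\,\partial_\sigma U\ge1/2$, then
\[
\sigma\,|\partial_\mu U|\ge\frac1{600}\min\Big(\frac{|\mu|}{\sigma},\frac1\Theta\Big).
\]
\end{lemma}
\begin{proof}
By rescaling and symmetry, take $\sigma=1$ and $\mu\ge0$. Write $H(t)=H(0)+\int(|t|-r)_+\,\omega(dr)$ for a measure $\omega$ on $[0,\infty)$. Then
\[
\partial_\mu U=\int\Pr(r-\mu<Z<r+\mu)\,\omega(dr),\qquad
\partial_\sigma U=\int\big(\phi(r-\mu)+\phi(r+\mu)\big)\,\omega(dr).
\]
The first formula gives the first claim. Since $\phi(r+\mu)\le\phi(r-\mu)$, the second formula and the hypothesis give $\int\phi(r-\mu)\,\omega(dr)\ge1/4$.

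Let $J=\lceil8\Theta\rceil$. For integers $j\ge J$,
\[
\omega([0,\mu+j+1])\le H(\mu+j+2)\le e^{3\Theta^2+\Theta j}\le e^{j^2/4}.
\]
So the range $r>\mu+J$ contributes at most $\sum_{j\ge8}e^{-j^2/4}<1/8$ to $\int\phi(r-\mu)\,\omega(dr)$, and the range $r\le\mu+J$ contributes at least $1/8$.

For $r\le\mu+J$ and $0\le t\le\min(\mu,1/J)$, we have $\phi(r-\mu+t)\ge e^{-2}\phi(r-\mu)$. Integrating over $t$ and $r$ gives $\partial_\mu U\ge\min(\mu,1/J)/(8e^2)$. Finally, $J\le9\Theta$ and $72e^2<600$.
\end{proof}

\begin{lemma}\label{lem:clipped}
Let $p$ be the clipped prior on $\R^n$, and put $\ell(\mu)=2T^{-2}\log\cosh(T\mu)$. For large $K$ there is a $\gamma_K<\gamma$, with $\gamma_K\to\gamma$, such that $\KL(q\|p)=R(q)+\mathrm{const}$ for a function $R$ with the following properties.
\begin{enumerate}
\item[(a)] $R(q)\ge\frac12\sum_i\big(\ell(\mu_i)/\gamma_K+\lambda(\sigma_i^2/\gamma_K)\big)\ge0$.
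\item[(b)] Suppose that $\mu$ has $J$ nonzero entries, $\max_i|\mu_i|\le\gamma T/4$ and $|\mu|^2\le n/8$. Then the choice $\sigma_i^2=\gamma_K-\ell(\mu_i)$ gives $R(q)\le J+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma_K$ be the solution $t$ of $T^2te^{T^2(t-\gamma)/2}=1$. The left side increases in $t$. As $K\to\infty$, it tends to infinity at $t=\gamma$ and to zero at each $t<\gamma$. This proves the claims about $\gamma_K$.

Since $\E\cosh(T(\mu+\sigma Z))=e^{T^2(\sigma^2+\ell(\mu))/2}$, we may take
\[
R(q)=\frac12\E_q\Big(|\theta|^2-\frac n2\Big)_+
+\sum_i\bigg[\frac{e^{T^2(\sigma_i^2+\ell(\mu_i)-\gamma_K)/2}-1}{T^2\gamma_K}-\frac12\log\frac{\sigma_i^2}{\gamma_K}\bigg].
\]
Part (a) follows from $e^z-1\ge z$.

In part (b), $\ell(\mu_i)\le2|\mu_i|/T\le\gamma/2$. The $i$th bracket equals $-\frac12\log(1-\ell(\mu_i)/\gamma_K)$. This is zero if $\mu_i=0$, and it is at most $1$ once $\gamma_K\ge3\gamma/4$. Because $\sigma_i^2\le1/4$, the variable $|\theta|^2$ has mean at most $3n/8$ and variance $\sum_i(2\sigma_i^4+4\mu_i^2\sigma_i^2)\le n/4$. The inequality $(X-t)_+\le X^2/(4t)$, applied to $X=|\theta|^2-\E|\theta|^2$ and $t=n/8$, gives $\E_q(|\theta|^2-n/2)_+\le1/2$.
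\end{proof}

\begin{lemma}\label{lem:sphere}
Let the prior be $p_\delta$, and fix $A$. As $K\to\infty$, the following hold uniformly over mean-field Gaussians with $\Delta(q)\le A$.
\begin{enumerate}
\item[(a)] If $\delta\ge1$, then $|\mu|^2+\sum_i|\sigma_i^2-1|=O(\sqrt K)$.
\item[(b)] If $\delta<1$, order the coordinates so that $|\mu_1|$ is largest. Then $\mu_1^2/K\to1-\delta$, $\sigma_1\to0$, and
\[
\sum_{i\ge2}\KL\big(\Nor(\mu_i,\sigma_i^2)\,\|\,\Nor(0,\delta)\big)\le C\Delta(q)+o(1).
\]
In particular, $\sum_{i\ge2}\mu_i^2\le C\Delta(q)+o(1)$ and $\sum_i|\sigma_i^2-\delta|=O(\sqrt K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=\sum_i(\mu_i^2+\sigma_i^2)$. Computing the mean and variance of $|\theta|^2$ gives, up to an additive constant,
\begin{equation}\label{eq:sphereKL}
2\KL(q\|p_\delta)=\frac{(S-K)^2}{4\delta^2}+\sum_i\Big[\frac{\sigma_i^4}{2\delta^2}+\frac{\mu_i^2\sigma_i^2}{\delta^2}-\log\sigma_i^2\Big].
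\end{equation}

(a) Put $b=1-\delta^{-2}\ge0$. Up to another constant, \eqref{eq:sphereKL} equals
\[
\frac{(S-K-2b\delta^2)^2}{4\delta^2}+\sum_i\Big[\lambda(\sigma_i^2)+\frac{(\sigma_i^2-1)^2}{2\delta^2}+\mu_i^2\Big(b+\frac{\sigma_i^2}{\delta^2}\Big)\Big].
\]
Every term is nonnegative, and the value at $\Nor(0,I)$ is $b^2\delta^2$. The value at $q$ is therefore at most $b^2\delta^2+2A$. It follows that $S-K=O(1)$ and $\sum_i|\sigma_i^2-1|=O(\sqrt K)$. Hence $|\mu|^2=S-K-\sum_i(\sigma_i^2-1)=O(\sqrt K)$.

(b) Put $t_i=\sigma_i^2/\delta$, $z_i=\mu_i^2/\delta$, $M=K(1/\delta-1)$ and $j(t)=\lambda(t)+\frac12(t-1)^2$. Up to a constant, \eqref{eq:sphereKL} equals
\[
\Phi=\frac14\Big(\sum_iz_i+\sum_i(t_i-1)-M\Big)^2+\sum_i\big(j(t_i)+z_it_i\big).
\]
Let $\chi(z)=\min_{t>0}(j(t)+zt)$ for $z\ge0$. The minimizer $t(z)$ solves $t^2+zt=1$. We have $\chi(0)=0$ and $\chi'(z)=t(z)$, so
\begin{equation}\label{eq:chi}
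\frac1{1+z}\le\chi'(z)\le\min\Big(1,\frac1z\Big).
\end{equation}
The choice $t_1=t(M)$, $z_1=M+1-t_1$, and $(z_i,t_i)=(0,1)$ for $i\ge2$ gives $\Phi=\chi(M)+o(1)$. Therefore, at $q$,
\begin{equation}\label{eq:Phi}
\Phi\le\chi(M)+2\Delta(q)+o(1)\le\log K+C .
\end{equation}

Since $\sum_i(t_i-1)^2\le2\Phi$, the total $\Sigma=\sum_iz_i$ satisfies $\Sigma=M+O(\sqrt{K\log K})$. By \eqref{eq:chi}, $\chi(z)\ge\log(1+z)$, so $\prod_i(1+z_i)\le e^\Phi\le CK$. As $z_1$ is the largest term,
\[
\Sigma(\Sigma-z_1)\le\Sigma^2-\sum_iz_i^2=2\sum_{i<i'}z_iz_{i'}\le2\prod_i(1+z_i)\le CK .
\]
Thus $\Sigma-z_1=O(1)$ and $z_1/M\to1$, that is, $\mu_1^2/K\to1-\delta$. Also $t_1\le\Phi/z_1\to0$.

By \eqref{eq:chi}, $j(t_1)+z_1t_1\ge\chi(z_1)=\chi(M)+o(1)$. Subtracting this from \eqref{eq:Phi} gives
\[
\sum_{i\ge2}\big(\lambda(t_i)+z_it_i\big)\le2\Delta(q)+o(1).
\]
By (F1), $t_i\ge c$ for $i\ge2$. The sum of divergences in the statement is $\frac12\sum_{i\ge2}(\lambda(t_i)+z_i)$, so the claimed bound follows. The last assertion follows from (F1).
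\end{proof}

\begin{lemma}\label{lem:bulk}
Let $L=1$ and fix $s>0$. For each $K$, let $B$ be a set of $K-O(1)$ units such that $\sum_{k\in B}\KL(\nu_k\|\Nor(0,I))=O(1)$ and $\sum_{k\in B}|s_k-s|=o(K)$. Then
\[
\frac1K\sum_{k\in B}s_k\,\E\psi(w_k\cdot u(x))^2\to s\,g(x).
\]
If also $\sum_{k\in B}\alpha_k^2=o(K)$, then the contribution of $B$ to $f(x)$ has mean tending to $0$ and variance tending to $s\,g(x)$.
\end{lemma}
\begin{proof}
Let $h_k$ and $g_k$ be the first two moments of $\psi(w_k\cdot u(x))$. Under $\Nor(0,I)$ they equal $0$ and $g(x)$. By Pinsker's inequality, $\sum_Bh_k^2$ and $\sum_B(g_k-g(x))^2$ are $O(1)$. The first claim follows by Cauchy--Schwarz, as does $K^{-1/2}\sum_B\alpha_kh_k\to0$. The variance of the contribution is $K^{-1}\sum_B\big(s_kg_k+\alpha_k^2(g_k-h_k^2)\big)$, and its second part tends to zero.
\end{proof}

\begin{lemma}\label{lem:span}
Let $x_1,\dots,x_N$ be distinct, and let $H_1,\dots,H_N$ be continuous odd functions with $H_n(1)\ne0$. Then the vectors $\big(H_n(\psi(v\cdot(x_n,1)))\big)_{n\le N}$, for $v\in\R^{D+1}$, span $\R^N$.
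\end{lemma}
\begin{proof}
Order the points along a direction in which their projections differ. For each $j$, some $v$ has $v\cdot(x_n,1)<0$ for $n<j$ and $v\cdot(x_n,1)>0$ for $n\ge j$. The span is closed, so scaling $v$ to infinity shows that it contains $(-H_1(1),\dots,-H_{j-1}(1),H_j(1),\dots,H_N(1))$. These $N$ vectors are linearly independent.
\end{proof}

\subsection{Proof of Theorem \ref{th:collapse}}

In this proof, constants depend only on the dataset and $\tau$. Write $u_n=u(x_n)$. At every depth $|u_n|\le C$, and under $\hat q$ the vector $u_n$ is independent of $(a,w)$.

\paragraph{Step 1: compare with a trial distribution.}
Keep the lower layers of $\hat q$, and replace each block of $(a,w)$ by its $q_0$ from Lemma~\ref{lem:approx}. The output weights are now centered with bounded variances, so this distribution has $\Err\le C$. By optimality,
\begin{equation}\label{eq:budget}
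\Err(\hat q)+\sum_{\text{blocks of }(a,w)}\Delta(\hat q)\le C .
\end{equation}
By Lemma~\ref{lem:approx} and (F1), each coordinate of $(a,w)$ has $\sigma_i\le C\sigma_0\le C$. In a block of size $n\le CK^2$, it follows that
\[
\E_{\hat q}V=\Delta(\hat q)+\E_{q_0}V+\sum_i\log(\sigma_i/\sigma_0)\le CK^2 .
\]

\paragraph{Step 2: bound the restoring force.}
Fix a coordinate $i$ of $(a,w)$, let $V$ be the potential of its block, and put $H(t)=\E_{\hat q}[V\mid\theta_i=t]$. This function is even, convex and nonnegative. By Jensen's inequality, $H(\mu_i)\le CK^2$. Averaging \eqref{eq:steep} over the other coordinates shows that $H$ satisfies the growth condition of Lemma~\ref{lem:force} with
\[
\Theta=C\big(\kappa_0\sqrt K+\sqrt{\log K}\big).
\]
Let $F_i=\partial_{\mu_i}\E_qV$, evaluated at $\hat q$. Stationarity of the loss gives
\[
F_i=-\partial_{\mu_i}\Err,\qquad
\sigma_i\,\partial_{\sigma_i}\E_qV=1-\sigma_i\,\partial_{\sigma_i}\Err .
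\]
If $|\sigma_i\partial_{\sigma_i}\Err|\le1/2$, then Lemma~\ref{lem:force} and $\sigma_i\le C$ give $|F_i|\ge c\min(|\mu_i|,1/\Theta)$. Given a constant $C'$, we can choose $\kappa_0$ small and $K_0$ large so that $C'/\sqrt K<c/\Theta$. Then
\begin{equation}\label{eq:star}
|\sigma_i\partial_{\sigma_i}\Err|\le\tfrac12\ \text{ and }\ |F_i|\le C'/\sqrt K
\quad\Longrightarrow\quad|\mu_i|\le|F_i|/c .
\end{equation}

\paragraph{Step 3: bring in the data.}
Let $h_{kn}$ and $g_{kn}$ be the first two moments of $\psi(w_k\cdot u_n)$ given $u_n$, and let $r_n=y_n-K^{-1/2}\sum_k\alpha_kh_{kn}$. Then
\begin{equation}\label{eq:err}
2\tau^2\Err=\sum_n\E\Big[r_n^2+\frac1K\sum_k\big(s_kg_{kn}+\alpha_k^2(g_{kn}-h_{kn}^2)\big)\Big],
\end{equation}
so $\E r_n^2\le C$ by \eqref{eq:budget}. Put $d_k=\min(1,|m_k|)$. The functions $\psi$ and $(\psi^2)'$ are odd, bounded and Lipschitz, so (F3) gives
\[
|h_{kn}|\le Cd_k,\qquad|\nabla_{m_k}g_{kn}|\le Cd_k .
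\]
In addition $|\nabla_{m_k}h_{kn}|\le C$, and the derivatives of $h_{kn}$ and $g_{kn}$ in any standard deviation of $w_k$ are at most $C$ in absolute value.

First let the coordinate $i$ be $a_k$. By \eqref{eq:err}, $|\sigma_i\partial_{\sigma_i}\Err|\le C/K$. The stationarity equation for the mean is
\[
F_i+\frac{\alpha_k}{\tau^2K}\sum_n\E(g_{kn}-h_{kn}^2)=\frac1{\tau^2\sqrt K}\sum_n\E[r_nh_{kn}].
\]
Both terms on the left are nonnegative multiples of $\alpha_k$. Hence $|F_i|\le Cd_k/\sqrt K$, and \eqref{eq:star} gives
\begin{equation}\label{eq:alpha}
|\alpha_k|\le Cd_k/\sqrt K .
\end{equation}

Next let $i$ be a coordinate of $w_k$. Differentiating \eqref{eq:err} and using \eqref{eq:alpha} gives $|\sigma_i\partial_{\sigma_i}\Err|\le C/K$ and
\[
|\nabla_{m_k}\Err|\le\frac{C|\alpha_k|}{\sqrt K}+\frac{Cd_k}K\le\frac{Cd_k}K .
\]
So \eqref{eq:star} applies to every coordinate of $w_k$, and $|m_k|\le C|\nabla_{m_k}\Err|\le C|m_k|/K$. For $K>C$ this forces $m_k=0$. Then $\alpha_k=0$ by \eqref{eq:alpha}. \qed

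\subsection{Proof of Theorem \ref{th:clipped}}

\paragraph{The prior and the exact posterior.}
Write \eqref{eq:clipped} as $V_1+V_2$, where $n\in\{K,K^2\}$. Convexity and symmetry are clear. Since $|\theta|\le\sqrt n(1+V_1(\theta))$,
\[
1+V_1(\theta+te_i)\le\sqrt n\,e^{|t|}(1+V_1(\theta)),\qquad
V_2(\theta+te_i)\le e^{T|t|}(1+V_2(\theta)).
\]
This gives \eqref{eq:steep} as soon as $T\ge1$ and $e^{T^2}\ge1+\sqrt n$.

Relative to $\Nor(0,I)$, the clipped prior has density proportional to
\[
r=\exp\Big(-\tfrac12\big(n/2-|\theta|^2\big)_+-V_2\Big)\le1 .
\]
Outside an event of Gaussian probability $O(e^{-cK})$, we have $|\theta|^2\ge n/2$ and $\max_i|\theta_i|\le\gamma T/4$. There $r\ge\exp(-ne^{-\gamma T^2/4})$. So $\E(1-r)=O(e^{-cK})$ under the Gaussian, and the normalized density ratio is at most $1+O(e^{-cK})$. This proves the variance bound (c) and the claim about the prior.

Now let $r$ be the product of these factors over the clipped blocks, and let $\mathcal L=\exp(-\sum_n(y_n-f(x_n))^2/(2\tau^2))\le1$. Under the Gaussian prior, $\E\mathcal L\ge c$ by Jensen's inequality. The density ratio of the two posteriors is $r\,\E\mathcal L/\E[r\mathcal L]\le1+O(e^{-cK})$. This proves (i).

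\paragraph{Step 1: compare with a trial distribution.}
Write $f^*$ without the factors $K^{-1/2}$. Replace each of its hidden units by $m$ copies, and divide the outgoing weights by $m$. This changes neither $f^*$ nor the $\ell^1$ norm of the weights entering any unit. For a large enough $m=m(f^*,\kappa,\gamma)$, all weights after the first layer are at most $\gamma\kappa/4$ in absolute value, and the squared output weights sum to at most $1/8$.

Embed this finite network in the wide one, and put $\eta=\min(1,\tau^2/N)$. Define a trial distribution as follows.
\begin{itemize}
\item In a clipped block, an embedded weight $c$ gets mean $\sqrt Kc$ and all other weights get mean zero. The variances are those of Lemma~\ref{lem:clipped}(b).
\item The embedded first-layer weights and the biases of embedded units get their values in $f^*$ as means, and variance $\eta$.
\item All remaining parameters keep their Gaussian prior.
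\end{itemize}
For the rest of the proof, we measure the KL term of a clipped block by $R$. This shifts the loss by a constant and leaves every term nonnegative. By Lemma~\ref{lem:clipped}(b), for large $K$ the KL terms of the trial distribution sum to at most $C\log(2+N/\tau^2)$, where $C=C(f^*,\kappa,\gamma)$.

Fix an input $x_n$. Let $E_l$ be the largest $L^2$ distance between an embedded pre-activation in layer $l$ and its value in $f^*$, counting the output as layer $L+1$. Then $E_1\le\sqrt{\eta(1+\rho^2)}$. Given the previous layer, each later pre-activation has variance at most $\gamma+\eta$. Hence $E_l\le2AE_{l-1}+\sqrt{\gamma+\eta}$, where $A$ bounds the $\ell^1$ norms above. It follows that
\[
\E\big(y_n-f(x_n)\big)^2\le C_1(\gamma+\eta),\qquad C_1=C_1(f^*,\rho).
\]
The loss of $\hat q$ is at most that of the trial distribution. Multiplying by $2\tau^2/N$ proves (ii).

\paragraph{Step 2: bound the variance from below.}
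Now let $L=1$. Under the trial distribution, the units that are not embedded contribute independent centered noise, with variance tending to $\gamma g(x)$. The embedded units reproduce $f^*(x_n)$ with mean square error at most $C\eta+o(1)$. Therefore
\begin{equation}\label{eq:upper}
\mathrm{Loss}(\hat q)\le C\log\Big(2+\frac N{\tau^2}\Big)+\frac\gamma{2\tau^2}\sum_ng(x_n)+o(1),
\end{equation}
where $C=C(f^*,\rho,\kappa,\gamma)$. In particular, $R(\hat q)$ and $\sum_k\KL(\nu_k\|\Nor(0,I))$ are bounded in $K$. Lemma~\ref{lem:clipped}(a) and (F1) give $\sum_k|s_k-\gamma|=o(K)$. By (F2) and Lemma~\ref{lem:bulk},
\[
\Var_{\hat q}f(x_n)\ge\gamma g(x_n)-o(1).
\]

\paragraph{Step 3: bound the error of the mean.}
Split $\Err(\hat q)$ into squared bias and variance, and subtract the variance bound from \eqref{eq:upper}. This leaves
\[
\frac1{2\tau^2}\sum_n\big(y_n-\bar f_K(x_n)\big)^2+\frac1{2\gamma}\sum_k\ell(\alpha_k)\le C\log\Big(2+\frac N{\tau^2}\Big)+o(1),
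\]
which proves the first claim of (iii).

For the second claim, use $\ell(\alpha)\ge2|\alpha|/T-2/T^2$. For fixed $\tau$, $N\ge2$ and all large $K$, it gives $K^{-1/2}\sum_k|\alpha_k|\le B$, where $B=C\log N$ does not depend on the sample. Since $\erf(z)=\E\,\mathrm{sign}(z+Z/\sqrt2)$, the function $\bar f_K/B$ is then a mixture of signs of affine functions.

Those signs form a class of VC dimension $D+1$. Their mixtures therefore have Rademacher complexity at most $C\sqrt{(D+1)/N}$ \citep[Section 8.3]{vershynin}. The squared error is $O(B)$-Lipschitz on the relevant range. By symmetrization and contraction \citep{bartlett}, the expected supremum over this class of the test error minus the training error is $O(B^2/\sqrt N)$. Adding the training error completes the proof. \qed

\subsection{Proof of Theorem \ref{th:sphere}}

\paragraph{The prior and the exact posterior.}
Under $p_\delta$, the variable $|\theta|^2$ has density proportional to $t^{K/2-1}e^{-(t-K)^2/(8\delta^2)}$. For $K\ge2$ this is strongly log-concave, uniformly in $K$, with mode in $[K,K+2\delta^2]$. Hence $\E(|\theta|^2-K)^2=O(1)$.

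By rotation invariance, we can write $\theta=\xi Z$, with $Z$ standard Gaussian and $\xi\to1$ in probability. For $L=1$, this coupling multiplies the Gaussian network by $\xi$. For $L=2$, couple each row in this way. The mean square difference of the two outputs then equals that of a single second-layer activation, which tends to zero by bounded convergence. So the prior predictive converges to the NNGP. The likelihood is a bounded, continuous, positive function of $(f(x_n))_n$, so the posterior predictive converges as well.

\paragraph{Step 1: compare with a trial distribution.}
Let $q_*$ be an exact minimizer of $\KL(\cdot\|p_\delta)$. Permuting its coordinates or changing their signs gives another minimizer. We measure the KL term of each block by $\Delta$.

Use $q_*$ in each spherical block and the prior elsewhere. Lemma~\ref{lem:sphere} gives $\E_{q_*}|\theta|^2=O(K)$, so this distribution has $\Err=O(1)$. Therefore
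\begin{equation}\label{eq:total}
\sum_{\text{all blocks}}\Delta(\hat q)=O(1).
\end{equation}
In particular, Lemma~\ref{lem:sphere} applies uniformly to every spherical block of $\hat q$.

When $L=2$, we fix an input $x$ and write $h\in[-1,1]^K$ for the first-layer activations and $\zeta_1,\dots,\zeta_K$ for the second-layer pre-activations. The entries of $h$ are independent. Whenever the first-layer KL term is bounded, Pinsker's inequality gives
\begin{equation}\label{eq:h}
|\E h|^2=O(1),\qquad|h|^2/K\to g(x)\ \text{ in }L^2 .
\end{equation}
Given $h$, the $\zeta_k$ are independent Gaussians.

\paragraph{Step 2: thick shells.}
Let $\delta\ge1$. For $L=1$, part (i) follows from Lemmas~\ref{lem:sphere}(a) and~\ref{lem:bulk}.

For $L=2$, let $M_k$ and $\beta_k$ be the means of the $k$th row of $W_2$ and of its bias. By \eqref{eq:h} and Lemma~\ref{lem:sphere}(a),
\[
\E(M_k\cdot h)^2\le|M_k|^2\big(1+|\E h|^2\big)=O(\sqrt K).
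\]
By (F3), $|\E\psi(\zeta_k)|\le2\,\E|K^{-1/2}M_k\cdot h+\beta_k|$. Also $\sum_k(\alpha_k^2+\beta_k^2)=O(1)$ by \eqref{eq:total}. Hence $\sum_k(\E\psi(\zeta_k))^2=O(\sqrt K)$, and Cauchy--Schwarz gives $\bar f_K(x)=O(K^{-1/4})$.

\paragraph{Step 3: thin shells, one hidden layer.}
Let $\delta<1$ and $L=1$. Relabel the units so that $|\alpha_1|$ is largest. Changing the sign of $(a_1,w_1)$ affects neither $f$ nor the loss, so we may assume $\alpha_1>0$.

By Lemma~\ref{lem:sphere}(b), $a_1/\sqrt K\to\sqrt{1-\delta}$ in $L^2$, and Lemma~\ref{lem:bulk} applies to the units $k\ge2$ with $s=\delta$. Therefore
\begin{equation}\label{eq:decomp}
\mathrm{Loss}(\hat q)=\Delta_a+\sum_{k\ge2}\KL\big(\nu_k\|\Nor(0,I)\big)+\mathcal J(\nu_1)+\frac\delta{2\tau^2}\sum_ng(x_n)+o(1),
\end{equation}
where $\Delta_a$ is the excess divergence of the output weights.

The same expansion holds for the distribution that uses $q_*$ for $a$, with its large mean positive and in position $1$, a minimizer of $\mathcal J$ for $w_1$, and the prior for the other $w_k$. Comparing the two shows that the first two terms of \eqref{eq:decomp} tend to zero and that $\mathcal J(\nu_1)\to\min\mathcal J$. The function $\mathcal J$ is continuous with compact sublevel sets. So every subsequence of $\nu_1$ has a further subsequence converging to a minimizer.

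By Lemma~\ref{lem:sphere}(b) and Pinsker's inequality, the law of the units $k\ge2$ is within $o(1)$ in total variation of independent draws from $\Nor(0,\delta)\otimes\Nor(0,I)$. By the central limit theorem, their contribution converges to $\sqrt\delta\,G$. It is independent of the first unit, and its mean tends to zero by Lemma~\ref{lem:bulk}. This proves the convergence in (ii).

Finally, suppose that $y_n\,v\cdot u(x_n)>0$ for all $n$. At a centered $\nu$, the derivative of $\mathcal J$ as the mean moves along $v$ is
\[
-\frac{\sqrt{1-\delta}}{\tau^2}\sum_ny_n\,\big(v\cdot u(x_n)\big)\,\E_\nu\psi'(w\cdot u(x_n))<0 .
\]
So every minimizer has a mean $m\ne0$. The limiting predictive mean has the sign of $m\cdot u(x)$, which is not identically zero.

\paragraph{Step 4: thin shells, two hidden layers.}
Let $\delta<1$ and $L=2$. Put $\Gamma(m,t)=\E\psi(m+\sqrt t\,Z)^2$ and $\Gamma_x=\Gamma(0,1+\delta g(x))$. The function $\psi^2$ is even, increases on $[0,\infty)$, and has a bounded second derivative. Hence $\Gamma$ is Lipschitz in $t$, and
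\begin{equation}\label{eq:Gamma}
\Gamma(0,t)\le\Gamma(m,t)\le\Gamma(0,t)+Cm^2 .
\end{equation}

We first bound the variance under $\hat q$ from below. Let $s_k'$ be the variance of the $k$th second-layer bias. By Lemma~\ref{lem:sphere}(b), $\Var(\zeta_k\mid h)=s_k'+\delta|h|^2/K+o(1)$, uniformly in $k$ and $h$. By \eqref{eq:total} and (F1), $\sum_k(|s_k-1|+|s_k'-1|)=o(K)$. Combining these facts with (F2), \eqref{eq:h} and \eqref{eq:Gamma} gives
\begin{equation}\label{eq:floor}
\Var_{\hat q}f(x)\ge\Gamma_x-o(1).
\end{equation}

Next we build a distribution that fits the labels and nearly attains this variance. Put $\eta=\tau/\sqrt N\le1$, $v_0=0$ and $c_0=0$.
\begin{itemize}
\item Choose $J+1$ first-layer units and label them $0,\dots,J$. Give the weights and bias of unit $j$ the law $\Nor(v_j,\eta I)$. Unit $0$ is then nearly silent.
\item Split the second layer into groups $B_1,\dots,B_J$ of size $\lfloor\eta K/J\rfloor$ and a remainder $B_0$. Give each row in $B_j$ the law $q_*$, with its large mean positive and placed on first-layer unit $j$.
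\item For $k\in B_j$, take $a_k\sim\Nor\big(Jc_j/(\eta\sqrt K),\,1\big)$.
\item Leave all other parameters at the Gaussian prior.
\end{itemize}
The rows have zero excess divergence. The first layer costs at most $C+C\log(1/\eta)$, and the output layer costs at most $J\sum_jc_j^2/(2\eta)$. The total is at most $C/\eta$. From here on, $C=C(f^*,\rho,\delta)$.

Apply Lemma~\ref{lem:sphere}(b) with $\Delta=0$. Given $h$, for $k\in B_j$ the variable $\zeta_k$ has mean $\sqrt{1-\delta}\,h_j+o(1)$ and variance $1+\delta|h|^2/K+o(1)$, uniformly. Put $f_1(x)=K^{-1/2}\sum_k\alpha_k\psi(\zeta_k)$, so that
\[
\E\big(y-f(x)\big)^2=\E\big(y-f_1(x)\big)^2+\frac1K\sum_k\E\psi(\zeta_k)^2 .
\]

Up to $o(1)$, $f_1(x)$ is the sum over $j$ of $c_j$ times the average of $\psi(\zeta_k)$ over $B_j$. We use the identity $\E\,\erf(m+\sqrt t\,Z)=\erf(m/\sqrt{1+2t})$ \citep[Lemma 1]{coker21}. With \eqref{eq:h} and conditional independence, it gives
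\[
f_1(x)-\sum_{j=1}^Jc_j\Psi(\tilde v_j,x)\to0\quad\text{in }L^2,
\]
where $\tilde v_j\sim\Nor(v_j,\eta I)$ holds the parameters of first-layer unit $j$. As $\Psi$ is Lipschitz in its first argument, $\E(y_n-f_1(x_n))^2\le C\eta+o(1)$.

For $k\in B_0$, \eqref{eq:Gamma} and $\E h_0^2\le C\eta$ give $\E\psi(\zeta_k)^2\le\Gamma_x+C\eta+o(1)$. The other units make up a fraction at most $\eta$ of the layer, and $\psi^2\le1$. Since $N\eta/\tau^2=1/\eta$, we conclude that
\[
\mathrm{Loss}(\hat q)\le\frac C\eta+\frac1{2\tau^2}\sum_n\Gamma_{x_n}+o(1).
\]
Subtracting the variance bound \eqref{eq:floor} and multiplying by $2\tau^2/N=2\eta^2$ gives
\[
\frac1N\sum_n\big(y_n-\bar f_K(x_n)\big)^2\le C\eta+o(1),
\]
which is the bound in (iii). The last sentence of (iii) follows from Lemma~\ref{lem:span}. \qed

\end{document}
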